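# Inadmissibility of the Metrically Trimmed Mean and Other Robust Estimators of Location under Symmetric Unimodal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an equivariant estimator of location can be improved in mean square error, at a fixed sample size, for all symmetric unimodal error densities at once. An estimator that cannot be so improved must be a generalized Pitman estimator of an explicit form. An improvement exists whenever the $k$th derivative of the estimator jumps, away from ties, across a smooth surface involving at least $k+3$ observations. For $k\ge1$ this number is sharp if the errors may have unequal scales, one of them zero. It follows that the metrically trimmed mean is inadmissible when it removes at least one observation and keeps at least three. So are the Hodges–Lehmann estimator for $n\ge5$ and Huber's estimator, with cutoff exceeding the median absolute deviation, for $n\ge4$. Every equivariant estimator confined to the middle third of the order statistics is also inadmissible. This includes the median for $n=5$ and $n\ge7$, whereas the median of three has no equivariant improvement. The affine equivariant metrically trimmed mean in $p\ge2$ dimensions is inadmissible under unimodal elliptical errors if $n\ge2p$ and between one and $n/2$ points are removed.

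*Key words and phrases.* Admissibility, affine equivariance, median, metrically trimmed mean, Pitman estimator, unimodality.

## 1. Introduction

Let $X_i=\theta+E_i$, $i=1,\dots,n$, where the errors are independent and have unknown densities that are symmetric and unimodal about 0. Kim (1992) studied the metrically trimmed mean, which discards the $[\alpha n]$ observations farthest from the median and averages the others. For identically distributed errors he obtained the lower bounds $3/(7-4\alpha)$ and $(1+2\alpha)/(7-4\alpha)$ for its asymptotic efficiency relative to the median and the trimmed mean. He also noted that its influence curve has jumps, and suggested smooth weights as a remedy.

Comparisons of robust estimators usually show that each is better for some distributions and worse for others. We ask whether smoothing can give a gain for *every* distribution in the family, exactly and at the given sample size.

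For a single known distribution, the best equivariant estimator is that of Pitman (1939). For an unknown symmetric distribution, Stone (1975) attained the information bound asymptotically. Finite-sample guarantees are due to Gupta, Lee and Price (2023), Compton and Valiant (2025) and Wang and Gao (2026). These involve multiplicative losses or further shape conditions, and do not give domination of a given estimator. Hodges and Lehmann (1967) compared the median with quasi medians by expansions at smooth densities. Brown (1988) studied admissibility in invariant nonparametric problems without shape restrictions. We know of no earlier domination theorem over the whole symmetric unimodal family at the sample sizes in Table 1.

**Table 1.** *Estimators shown to be inadmissible under squared error*

| Estimator | Range | Result |
|---|---|---|
| Metrically trimmed mean | $1\le[\alpha n]\le n-3$, or $\le n-2$ for odd $n$ | 3.2 |
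| Shorth and least trimmed squares, keeping $h$ points | $2\le h\le n-1$ | 2.3 |
| Hodges–Lehmann estimator | $n\ge5$ | 3.2 |
| Huber's estimator, cutoff $c\cdot\mathrm{MAD}$ | $n\ge4$, $c>1$ | 3.2 |
| Median | $n=5$ or $n\ge7$ | 4.1 |
| Multivariate metrically trimmed mean | $p\ge2$, $n\ge2p$, $1\le[\alpha n]\le n/2$ | 5.2 |

In Section 2 we show that an equivariant estimator is either a generalized Pitman estimator or can be improved for all distributions at once. The idea that admissible rules are generalized Bayes rules, and hence regular, is known from parametric problems [Sacks (1963)]. Here the compactness it needs comes from unimodality and scale equivariance.

In Section 3 we relate the order of a singularity to the number of observations it involves. In Section 4 we treat the median, whose singularities occur only at ties. In Section 5 we turn to the multivariate estimator whose properties Kim left open.

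The improvements are strict but may be very small, and we do not propose them for practical use. We do not settle the median for $n=4$ or $6$, or trimmed means that remove at most a third of the sample from each side.

## 2. Definitions and a necessary condition for admissibility

Fix $n\ge3$. An *estimator* will be a measurable function $T$ of $x=(x_1,\dots,x_n)$ that is symmetric in its arguments, is locally bounded on samples without ties, and satisfies $T(bx+c)=bT(x)+c$ for $b\ne0$. In the proofs, positive constants $c$ and $C$ never depend on the error distribution.

Let $U_1,\dots,U_n$ be independent and uniform on $[-1,1]$. A *scale vector* is a vector $a\in[0,\infty)^n$ with at most one zero entry. Put
$$R(T,a)=E\,T(a_1U_1,\dots,a_nU_n)^2 .$$
We call $T$ *uniformly improvable* if some estimator $T^*$ has $R(T^*,a)<R(T,a)$ for every scale vector with $R(T,a)<\infty$.

By Khintchine's representation [Feller (1971), Section V.9], a variable with a symmetric unimodal density is distributed as $AU$, where $A>0$ is independent of the uniform variable $U$. Conditioning on the scales shows that $T^*$ then has strictly smaller mean square error than $T$ for all independent errors with symmetric unimodal densities, equal or not, for which the risk of $T$ is finite.

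In constructing $T^*$ it suffices to have equivariance for $b>0$ and to reduce the risk averaged over permutations of $a$. Indeed, by convexity we may afterwards average $T^*$ over permutations of the sample and over the reflection $T^*(x)\mapsto-T^*(-x)$.

Order and normalize the scales so that $a_1\le a_2=1\le a_3\le\dots\le a_n$. Let $u=a_1U_1$. For a sample $x$ without ties and a permutation $\pi$, define
$$S_\pi=\min_{j\ge2}\frac{a_j-u\,\mathrm{sgn}(x_{\pi j}-x_{\pi1})}{|x_{\pi j}-x_{\pi1}|},$$
$$D_a(x)=\sum_\pi E\,\frac{S_\pi^{n+1}}{n+1},\qquad N_a(x)=\sum_\pi E\left[\frac{x_{\pi1}S_\pi^{n+1}}{n+1}-\frac{uS_\pi^{n}}{n}\right].\tag{2.1}$$

Let $Z=\{0=z_1<z_2<\dots<z_n=1\}$, an open subset of $\mathbb R^{n-2}$. Suppose the ordered sample has range $s$ and shape $z\in Z$, and the $j$th observation has rank $\pi j$. That observation then equals $u+s(z_{\pi j}-z_{\pi1})$. All observations lie in their intervals $[-a_j,a_j]$ exactly when $s\le S_\pi$. The Jacobian is $s^{n-2}$, so
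$$\begin{aligned}R(T,a)\prod_{j\ge2}(2a_j)&=\int_Z\sum_\pi E\int_0^{S_\pi}\{u+s(T(z)-z_{\pi1})\}^2s^{n-2}\,ds\,dz\\&=\int_Z(D_aT^2-2N_aT+C_a)\,dz,\end{aligned}\tag{2.2}$$
where $C_a$ does not depend on $T$.

Formula (2.1) makes sense on the compact set
$$\mathcal A=\{0\le a_1\le a_2=1\le a_3\le\dots\le a_n\le\infty\}.$$
For a probability measure $\nu$ on $\mathcal A$, we define the *generalized Pitman estimator*
$$T_\nu=\int N_a\,d\nu\Big/\int D_a\,d\nu .$$

The following separation lemma is stated for vectors because we will use it again in Section 5.

**LEMMA 2.1.** *Let $Z$ be an open Euclidean set. Let $\mathcal C$ be a convex set of pairs $(D,N)$ of continuous functions on $Z$, where $D(z)$ is a positive definite $p\times p$ matrix and $N(z)\in\mathbb R^p$. Suppose $\mathcal C$ is compact for locally uniform convergence. Let $T:Z\to\mathbb R^p$ be measurable and locally bounded. Then either $DT=N$ almost everywhere for some pair in $\mathcal C$, or there is a bounded $\varphi$ of compact support such that*
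$$\int_Z\{2\varepsilon\varphi'(DT-N)+\varepsilon^2\varphi'D\varphi\}\,dz<0$$
*for all pairs in $\mathcal C$ and all $\varepsilon$ in some interval $(0,\varepsilon_0)$.*

PROOF. For compact $K\subset Z$, the functions $1_K(DT-N)$ form a compact convex subset of $L^2$. Let $\rho$ be its element of least norm. If $\rho\ne0$, take $\varphi=-\rho$. Every element of the set has inner product at least $\|\rho\|^2$ with $\rho$, so the integral is at most $(-2\varepsilon+C\varepsilon^2)\|\rho\|^2$.

Otherwise, for every $K$ the pairs with $DT=N$ almost everywhere on $K$ form a nonempty closed subset of $\mathcal C$. These sets decrease as $K$ increases to $Z$, so they have a common element. □

**THEOREM 2.2.** *An estimator that is not uniformly improvable equals some $T_\nu$ almost everywhere. Every $T_\nu$ is locally Lipschitz on samples without ties.*

PROOF. On a compact subset of $Z$, the term $j=2$ bounds $S_\pi$ above, and $S_\pi\ge1-|u|$. Replacing $z$ by $z'$ multiplies $S_\pi$ by $1+O(|z-z'|)$, uniformly in $a$ and $u$. Hence $D_a$ and $N_a$ are locally Lipschitz uniformly in $a$, and $D_a\ge c$. They are also jointly continuous on $\mathcal A\times Z$. The pairs $(\int D_a\,d\nu,\int N_a\,d\nu)$ therefore form a compact convex set. Apply Lemma 2.1 and (2.2), with $T^*=T+\varepsilon\varphi$ on $Z$. □

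REMARK. Since $\varphi$ has compact support, $|T^*-T|$ can be made smaller than any given multiple of the smallest gap in the sample. Thus the improvement does not sacrifice resistance to outliers.

**COROLLARY 2.3.** *An estimator that always averages $h$ consecutive order statistics is uniformly improvable unless it uses the same ranks almost everywhere. For $2\le h\le n-1$ this applies to the shorth [Andrews et al. (1972)] and to least trimmed squares [Rousseeuw (1984)].*

PROOF. The possible averages are strictly ordered on the connected set $Z$, so a continuous selection from them uses fixed ranks. The two named estimators use the first $h$ ranks when those observations are close together, and the last $h$ ranks in the reflected situation. □

## 3. Estimators with breaks

Let $O$ be an open set of samples without ties that is invariant under $x\mapsto bx+c$, $b>0$. Let $\ell$, $T_0$ and $J$ be $C^\infty$ functions on $O$ with
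$$\ell(bx+c)=\ell(x),\qquad T_0(bx+c)=bT_0(x)+c,\qquad J(bx+c)=bJ(x).$$
Suppose that, for an integer $k\ge0$,
$$T=T_0+J\,\ell^k\,1\{\ell>0\}\quad\text{almost everywhere on }O.\tag{3.1}$$
If $z\in O$ has $\ell(z)=0$, $\nabla\ell(z)\ne0$ and $J(z)\ne0$, we say that $T$ has a *break of order $k$* at $z$. The break *involves $r$ observations* if $\nabla\ell(z)$ has $r$ nonzero coordinates.

A break of order 0 is a jump and a break of order 1 is a corner. Since $\nabla\ell(z)$ is orthogonal to both $(1,\dots,1)$ and $z$, we always have $r\ge3$.

**THEOREM 3.1.** *An estimator with a break of order $k$ involving at least $k+3$ observations is uniformly improvable.*

PROOF. (i) *The correction.* Let $\chi\ge0$ be smooth and invariant under $x\mapsto bx+c$, $b>0$, with $\chi(z)=1$. Choose its support to consist of shapes so near $z$ that it lies in $O$, and that $J$ and the $r$ partial derivatives of $\ell$ do not vanish on it.

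Choose a real Schwartz function $\omega$ whose Fourier transform vanishes on $[-1,1]$ and which satisfies
$$\int_0^\infty t^k\omega(t)\,dt=-1 .$$
Such a function exists. Otherwise $t^k1\{t>0\}$ would have a compactly supported Fourier transform and would be analytic. Put
$$\varphi=\chi J\,\omega(\lambda\ell).$$
We will show that $T+\varepsilon\varphi$ improves on $T$ for suitable $\lambda$ and $\varepsilon$.

(ii) *Reduction to a box.* There are finitely many orderings of the scales, so we may assume $a_1\le a_2=1\le\dots\le a_n$. Condition on $X_1=u$, where $|u|\le1$. Then $y=(X_2-u,\dots,X_n-u)$ is uniform on the box
$$B=\prod_{j\ge2}[-a_j-u,\ a_j-u],$$
whose volume $V$ does not depend on $u$. We regard all functions as functions of $y$ by evaluating them at $(0,y)$. In particular, $T(X)=u+T(y)$.

On the support of $\chi$ the numbers $|y_j|$ are comparable to one another, and $|y_2|\le2$ on $B$. Hence
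$$B\cap\operatorname{supp}\chi\subset\{|y|\le C\}.\tag{3.2}$$
With probability at least $1/2$ we have $|u|\le1/2$, and then
$$B\supset[-\tfrac12,\tfrac12]^{n-1}.\tag{3.3}$$

(iii) *A Fourier bound.* Let $w$ be any of $\chi J$, $\chi JT_0$ and $\chi J^2$. We claim that
$$\Big|\int_Bw\,e^{i\xi\ell}\,dy\Big|\le C(1+|\xi|)^{-k-2}.\tag{3.4}$$
First replace $w$ by its product with a smooth function supported in an annulus, and let $B$ be any box. At least $k+2$ of the derivatives $\partial\ell/\partial y_j$ do not vanish on the support, because only one observation has been fixed.

Integration by parts in one such coordinate produces a factor $\xi^{-1}$. It leaves one integral over $B$ and two over its faces, all with smooth amplitudes. In each of these the remaining coordinates still range over a box. We may therefore repeat the step in $k+2$ different coordinates. This gives (3.4) with a constant independent of the box.

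For $w$ itself, use a dyadic partition of unity in $|y|$ and rescale each piece. The phase $\ell$ is unchanged by scaling and $w$ is homogeneous of positive degree. By (3.2), the resulting bounds form a convergent geometric series. This proves (3.4).

It follows by Fourier inversion that the image of the measure $w1_B\,dy$ under $\ell$ has a continuous density $f_w$, with
$$|f_w(t)-f_w(0)|\le C|t|^{1/2}.\tag{3.5}$$
The density $f_{\chi J^2}$ is nonnegative. Under (3.3), $\chi J^21_B$ dominates a fixed smooth nonnegative function that is positive at a point of $\{\ell=0\}$. The coarea formula then gives $f_{\chi J^2}(0)\ge c$.

(iv) *The risk.* By (3.1),
$$V\,E[\varphi T(X)\mid u]=\int\omega(\lambda t)(uf_{\chi J}+f_{\chi JT_0})(t)\,dt+\int_0^\infty\omega(\lambda t)\,t^kf_{\chi J^2}(t)\,dt .$$
The function $\omega(\lambda\,\cdot)$ contains only frequencies $|\xi|\ge\lambda$. So the first term is $O(\lambda^{-k-2})$ by Parseval's identity and (3.4). By (3.5), the second term equals
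$$\lambda^{-k-1}\{-f_{\chi J^2}(0)+O(\lambda^{-1/2})\}.$$
Average over $u$ and fix a large $\lambda$. We obtain $V\,E[\varphi T]\le-c$ for all $a$. Also $V\,E\varphi^2\le C$ by (3.2). Hence
$$V\{R(T+\varepsilon\varphi,a)-R(T,a)\}\le-2c\varepsilon+C\varepsilon^2,$$
which is negative for a small $\varepsilon$ that does not depend on $a$. □

We write $\tilde X$ for the median, $\bar X$ for the mean, and $S$ for the median of the $|x_i-\tilde X|$, that is, the MAD.

**COROLLARY 3.2.** *The following estimators are uniformly improvable.*

(a) *The metrically trimmed mean, if $1\le[\alpha n]\le n-3$, or if $n$ is odd and $1\le[\alpha n]\le n-2$.*

(b) *The estimator of Hodges and Lehmann (1963), the median of the $(x_i+x_j)/2$ for $i\le j$, if $n\ge5$.*

(c) *The estimator of Huber (1964), solving $\sum\psi((x_i-T)/S)=0$ with $\psi(t)=\max(-c,\min(c,t))$, if $c>1$ and $n\ge4$.*

PROOF. Take $x_1<\dots<x_n$. In each case we find a linear form across whose zero set $T$ breaks. Dividing it by the range gives $\ell$.

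(a) Let $h=n-[\alpha n]$. The assumptions allow us to choose $j$ so that the middle rank or ranks lie strictly between $j$ and $j+h$. Take a sample with $x_j+x_{j+h}-2\tilde X=0$. As this form changes sign, the retained ranks change from $j,\dots,j+h-1$ to $j+1,\dots,j+h$. The estimator jumps by $(x_{j+h}-x_j)/h$.

(b) Near a symmetric sample without ties, the estimator is the median of the $m=\lceil n/2\rceil\ge3$ averages $(x_i+x_{n+1-i})/2$. These can be varied independently. Make the first two equal, distinct from the rest, and of ranks $\lfloor m/2\rfloor+1$ and $\lfloor m/2\rfloor+2$, with no other ties. Locally $T$ is then a linear function plus a positive multiple of their minimum. This is a corner involving four observations.

(c) Place $\lfloor n/2\rfloor$ points near each of $-1$ and $1$, and one near 0 if $n$ is odd. Then increase $x_n$ until $x_n-\bar X=cS$. Now $S$ is near 1 and $\bar X$ is near $(c-1)/(n-1)$, so all other residuals are less than $cS$ in absolute value. Locally,
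$$T=\bar X-\frac{(x_n-\bar X-cS)_+}{n-1}.$$
For a generic choice of the points, $S$ is locally a linear form that does not involve $x_n$ and whose coefficients are multiples of $1/2$. Since $c/2>1/n$, all $n$ coefficients of $x_n-\bar X-cS$ are nonzero. □

The next result shows that the count in Theorem 3.1 is exact for the family of all scale vectors. We do not claim this for identically distributed errors.

**PROPOSITION 3.3.** *Let $k\ge1$ and $n=k+2$. There is an estimator $T$ with a break of order $k$ involving $k+2$ observations, such that any estimator with $R(T^*,a)\le R(T,a)$ for all scale vectors equals $T$ almost everywhere.*

PROOF. Put $q=n-1=k+1$. Choose $z_1<\dots<z_n$ with strictly increasing gaps, and let $y^0=(z_2-z_1,\dots,z_n-z_1)$. Let $l$ be a linear form on $\mathbb R^q$ with $l(y^0)=0$, such that its coefficients and their sum are all nonzero. Let $\eta\ge0$ be smooth, homogeneous of degree $-(n+1+k)$, positive at $y^0$ and supported in a narrow cone about $y^0$. On $(0,\infty)^q$ define
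$$W(y)=(y_1+\dots+y_q)^{-n-1}+\varepsilon\sum_\pi(\eta\,l_+^k)(\pi y),\qquad \mu=(-1)^q\partial_1\cdots\partial_qW .$$
The first term of $W$ contributes to $\mu$ a positive density. Each other term contributes a constant multiple of a permuted copy of $\eta\,\delta(l)$, together with a function bounded by $C|\varepsilon|$ times that density. Hence $\mu$ is a positive measure if $\varepsilon\neq0$ is small and has the right sign. Since $W$ vanishes at infinity, $\mu\{a\ge y\}=W(y)$.

Consider the random scale vector $(0,A)$, where $A$ has law proportional to $\prod_ja_j\,1\{1\le|a|\le2\}\,\mu(da)$. The $q$ nonzero errors have density $f(y)$ proportional to $\mu\{a:a_j\ge|y_j|\text{ for all }j,\ 1\le|a|\le2\}$. By homogeneity,
$$\int_0^\infty s^nf(sy)\,ds=\text{const}\cdot W(|y_1|,\dots,|y_q|).$$
Write $W_i=W((|x_j-x_i|)_{j\ne i})$. The change of variables in (2.2) shows that the average risk is proportional to $\int_Z\sum_iW_i\,(T-z_i)^2dz$. Its minimum is finite and is attained, uniquely up to null sets, by
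$$T=\sum_iW_ix_i\Big/\sum_iW_i .$$

Among the points of $z$, the ratio of the largest to the smallest distance to the others is strictly greatest at $z_1$. So for a narrow cone, the only nonsmooth term near $z$ is $\varepsilon\eta\,l_+^k$ in $W_1$. Since $T(z)>z_1$, it produces the required break. □

Theorem 3.1 carries over to regression. Consider $X_i=v_i'\beta+E_i$ with loss $|T-\beta|^2$, where any $d$ of the vectors $v_i\in\mathbb R^d$ are linearly independent. Define breaks as in (3.1), with $T_0$ and $J$ vector valued. Translations are replaced by regression shifts, and samples without ties by samples in which no $d+1$ observations can be fitted exactly.

**PROPOSITION 3.4.** *Suppose a regression and scale equivariant estimator has a break of order $k$ involving at least $k+d+2$ observations. Then another such estimator has smaller risk for every $a\in(0,\infty)^n$ at which the first has finite risk.*

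PROOF. Order the scales and normalize $a_{d+1}=1$. Condition on the first $d$ errors. Let $u$ be the coefficient vector that fits them exactly, so that $|u|\le C$. The other residuals $y_j=X_j-v_j'u$ are uniform on a box, and $T(X)=u+T(0,y)$.

These residuals are comparable on the support of $\chi$, which gives (3.2). With probability at least $c$, all $|v_j'u|$ are at most $1/2$, which gives (3.3). At least $k+2$ of the observations involved remain free. Steps (iii) and (iv) now apply with amplitudes $\chi J$, $\chi J'T_0$ and $\chi|J|^2$. Finally, average over reflection. □

## 4. The median and the middle third

The median is linear away from ties, so Theorem 3.1 does not apply to it. We will instead find a sample at which all the $T_\nu$ lie on one side of it. This follows the orbit-by-orbit approach of Brewster and Zidek (1974).

**THEOREM 4.1.** *Let $n=5$ or $n\ge7$, and let $b=\lceil(n+1)/3\rceil$. Every estimator satisfying $x_{(b+1)}\le T(x)\le x_{(n-b)}$ for all $x$ is uniformly improvable. In particular, this holds for the median and for trimmed means that remove at least $b$ observations from each side.*

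PROOF. We will find $z$ without ties such that
$$m_a(z):=N_a(z)/D_a(z)\le z_{(b+1)}-c\quad\text{for all }a\in\mathcal A.\tag{4.1}$$
Every $T_\nu$ is then smaller than $T$ near $z$, and Theorem 2.2 finishes the proof. By continuity it suffices to consider $a_1>0$ and $a_n<\infty$.

(i) *A counting formula.* In (2.2) substitute $\theta=z_{\pi1}-u/s$ and $\sigma=1/s$. This shows that $m_a(z)$ is the mean of $\theta$ under the density proportional to $K(\theta,\sigma)\sigma^{-n-3}$, where
$$K(\theta,\sigma)=\#\{\pi:|z_{\pi j}-\theta|\le a_j\sigma\text{ for all }j\}.$$
The mean is unchanged when $a$ is rescaled, so in this proof we take $a_1=1$.

Let $n_j(\theta,\sigma)$ be the number of points in the window $[\theta-a_j\sigma,\theta+a_j\sigma]$. Filling these nested windows in increasing order gives
$$K(\theta,\sigma)=\prod_j\{n_j(\theta,\sigma)-j+1\}_+ .\tag{4.2}$$
The unnormalized marginal density of $\theta$ is
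$$f_z(\theta)=\frac1{n+2}\sum_\pi\Big(\max_j|z_{\pi j}-\theta|/a_j\Big)^{-n-2}.\tag{4.3}$$

Let $d_j(\theta)$ be the $j$th smallest distance from $\theta$ to the sample. Put $\sigma(\theta)=\max_jd_j(\theta)/a_j$ and $\sigma_*=\min_\theta\sigma(\theta)$. Then $K(\theta,\sigma)>0$ exactly when $\sigma\ge\sigma(\theta)$, and $f_z$ is comparable to $\sigma(\theta)^{-n-2}$. The function $\sigma(\theta)$ is 1-Lipschitz and is at least $\max\{\sigma_*,d_1(\theta)\}$. For nonconstant samples in $[-2,2]$ it follows that
$$c\sigma_*^{-n-1}\le\int f_z\le C\sigma_*^{-n-1},\qquad\int|\theta|f_z\le C\int f_z .\tag{4.4}$$
In particular, multiplying $f_z$ by $1+O(\varepsilon)$ changes the mean by $O(\varepsilon)$.

(ii) *The sample.* Put $b'=n-2b+1$, so that $2\le b'\le b$. For $0\le\delta<1/(10n)$ and $0\le\eta<1/10$, let $z(\delta,\eta)$ consist of the three clusters
$$\{-1-j\delta:0\le j<b\},\qquad\{(j-\tfrac{b'+1}2)\delta:1\le j\le b'\},\qquad\{1-\eta+j\delta:1\le j<b\}.$$
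Its order statistic of rank $b+1$ is at least $-n\delta$. We take $\delta>0$ and distinguish two cases according to the value of $\sigma_*$ at $z(\delta,0)$. Put $c_0=1/(8n)$.

(iii) *The case $\sigma_*\le c_0$.* The sample $z(\delta,0)$ is symmetric except for the extra point $-1$. So by (4.2), $K(\theta,\sigma)\ge K(-\theta,\sigma)$ whenever $\theta<0$.

We have $d_j(-1)\le2n\,d_j(\theta)$ for all $j$ and $\theta$. For $j=1$ the left side is zero. For $2\le j\le b$ it is at most $n\delta$, while $d_j(\theta)\ge\delta/2$. For $j>b$ it is at most 3, while $d_j(\theta)\ge1/3$ because no cluster has more than $b$ points. Hence $\tau:=\sigma(-1)\le2n\sigma_*\le1/4$.

Suppose $|\theta+1|\le\tau$ and $2\tau\le\sigma\le3\tau$. Then $K(\theta,\sigma)>0$. The smallest window about $\theta$ contains $-1$, and the one about $-\theta$ does not. Thus $K(\theta,\sigma)\ge K(-\theta,\sigma)+1$. Integrating gives $\int\theta f_z\le-c\tau^{-n-1}$. By (4.4), $m_a(z(\delta,0))\le-c_1$.

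Now let $g$ be continuous, equal to $t$ for $t\le1/4$, equal to $t-\eta$ for $t\ge3/4$, and linear in between. It takes $z(\delta,0)$ to $z(\delta,\eta)$ and multiplies all distances by factors in $[1-2\eta,1]$. Substituting $g(\theta)$ in (4.3), we obtain
$$m_a(z(\delta,\eta))\le-c_1+C\eta .\tag{4.5}$$

(iv) *The case $\sigma_*>c_0$.* If $\delta$ is small, then $\sigma_*\ge c_0/2$ at both $z(\delta,\eta)$ and $z(0,\eta)$. By (4.3), the corresponding means differ by at most $C\delta$. We may therefore study $z(0,\eta)$, which has $b$ points at $-1$, $b'$ points at 0 and $b-1$ points at $1-\eta$. For $\theta>0$ put
$$\Delta(\theta,\sigma)=K(-\theta,\sigma)-K(\theta,\sigma),\qquad\rho=a_{n-b+1},\qquad\kappa=\min(\rho-1,1).$$

Compare the windows of half-width $w$ about $-\theta$ and $\theta$.

- If $w\ge1+\theta$, both contain every point.
- If $|1-\theta|\le w<1+\theta$, the window about $-\theta$ contains strictly more points.
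- If $w<|1-\theta|$, the window about $\theta$ can contain more points only if $1-\theta-\eta\le w<1-\theta$.

Thus $\Delta<0$ requires $a_j\sigma\in[1-\theta-\eta,\,1-\theta)$ for some $j$. This forces $\sigma<1$ and, for each $\theta$, confines $\sigma$ to a set of length at most $n\eta$. It also requires $K(\theta,\sigma)>0$. Hence $\sigma\ge c_0/2$, and $\rho\sigma\ge1+\theta$ because $b$ windows must reach the left cluster. Therefore $\theta<\kappa$. The negative part of
$$I=\iint_{\theta>0}\theta\,\Delta(\theta,\sigma)\,\sigma^{-n-3}\,d\theta\,d\sigma$$
is consequently at most $C\eta\kappa$.

Next suppose that $1/2\le\theta\le1$ and
$$\max\{1,(1+\theta-\eta)/\rho\}\le\sigma<1+\theta .$$
Every window about $-\theta$ contains the left and middle clusters, and the $b$ largest contain all points. So $K(-\theta,\sigma)>0$. Each window falls under one of the first two comparisons, and the smallest falls under the second. Hence $\Delta\ge1$. This interval of values of $\sigma$ has length at least $\min(1/2,\eta+\kappa/2)$.

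It follows that $I\ge c(\eta+\kappa)-C\eta\kappa\ge c\eta$ for small $\eta$. Since $\int\theta f_z=-I$ and $\int f_z\le C$, we conclude that
$$m_a(z(\delta,\eta))\le-c_2\eta+C\delta .\tag{4.6}$$
Choose first $\eta$ and then $\delta$ small. Then (4.5) and (4.6) give (4.1). □

By (4.1) and (2.2), the median can be improved by subtracting a small continuous bump near $z$ and symmetrizing. The improved estimator can thus be taken continuous. The next result shows that the restrictions on the sample size and the error distribution both matter.

**PROPOSITION 4.2.** *Consider identically distributed errors.*

(a) *Let $n=3$. An estimator whose mean square error is at most that of the median for every symmetric unimodal density equals the median almost everywhere.*

(b) *Let $n$ be odd. A continuous function $T$ whose mean square error is at most that of the median for every $\theta$ and every finitely supported symmetric error distribution is the median.*

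PROOF. (a) Use the density $(\gamma/2)|x|^{\gamma-1}$ on $[-1,1]$, with $0<\gamma\le1/2$. Write $z=(0,t,1)$ and $T(z)=t+\varphi(t)$. After integrating out the scale, the risk is proportional to $\int_0^1\!\int(T(z)-\theta)^2f_\gamma\,d\theta\,dt$, where
$$f_\gamma=|\theta(\theta-t)(\theta-1)|^{\gamma-1}\max(|\theta|,|\theta-1|)^{-2-3\gamma}.$$
Put $D_\gamma=\gamma\int f_\gamma\,d\theta$ and $N_\gamma=\gamma\int(\theta-t)f_\gamma\,d\theta$. The hypothesis gives $\int\varphi^2D_\gamma\le2\int\varphi N_\gamma$. Since $D_\gamma\ge\gamma\int_0^1\theta^{\gamma-1}d\theta=1$, we obtain $\int\varphi^2\le4\int N_\gamma^2$.

The functions $N_\gamma$ are bounded uniformly in $t$ and $\gamma$. As $\gamma\to0$, only the singularities at $\theta=0$ and $\theta=1$ contribute, and they contribute $-2$ and $2$. Thus $N_\gamma\to0$, and $\varphi=0$ almost everywhere.

(b) Suppose $T\ne\tilde X$ at some sample from the lattice $m^{-1}\mathbb Z$. Among such samples choose $x^0$ to minimize $\sum|x_i-\tilde X(x)|$, and call the minimum $d$. Let $\theta=\tilde X(x^0)$. Give each lattice point $t$ with $|t-\theta|\le d$ probability proportional to $q^{|t-\theta|}$.

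A sample with $T\ne\tilde X$ has $\sum|x_i-\theta|\ge d$. Since $n$ is odd, equality forces its median to be $\theta$. As $q\to0$, the leading coefficient of the difference of risks is therefore a nonempty sum of positive terms $(T(x)-\theta)^2$. This contradicts the hypothesis. So $T=\tilde X$ at all rational samples, and hence everywhere. □

Thus, for odd $n$, the median has an equivariant improvement over all symmetric unimodal densities if and only if $n\ge5$.

## 5. Extension to multivariate location

Let $X_i=\theta+\Sigma^{1/2}a_iU_i$, where all $a_i>0$ and the $U_i$ are independent and uniform on the unit ball of $\mathbb R^p$. Mixing over the $a_i$ gives every elliptical density that is nonincreasing in the Mahalanobis distance.

Estimators are now symmetric, affine equivariant and locally bounded on samples in general position. The mean square error matrix of such an estimator is a scalar multiple of $\Sigma$. We may therefore take $\theta=0$, $\Sigma=I$ and $R(T,a)=E|T|^2$. A uniform improvement then holds for every positive definite quadratic loss.

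**THEOREM 5.1.** *Let $n\ge p+2$. An estimator that is not uniformly improvable agrees almost everywhere with a function that is locally Lipschitz on samples in general position.*

PROOF. Let $Z$ be the set of samples in general position whose first $p+1$ points are the origin and the unit vectors. Every sample in general position is uniquely of the form $x_i=Lz_i$, with $z\in Z$ and $Lt=Bt+u$. The Jacobian is $|\det B|^{n-p-1}$.

For $a_1\le\dots\le a_n$, the risk averaged over permutations of $a$ is proportional to $\int_Z\sum_\pi q_\pi(z,T(z))\,dz$, where
$$q_\pi(z,t)=\int_{K_\pi(z)}|Lt|^2|\det B|^{n-p-1}dL,\qquad K_\pi(z)=\{L:|Lz_{\pi j}|\le a_j\text{ for all }j\}.$$
This is a quadratic polynomial in $t$. We bound it for $z$ in a compact subset of $Z$.

(i) *Size.* Use the coordinates $e_j=Lz_{\pi j}$, $j\le p+1$. The set $K_\pi(z)$ lies between $\{|e_j|\le ca_j\text{ for all } j\le p+1\}$ and $\{|e_j|\le a_j\text{ for all } j\le p+1\}$. Let $\lambda_j(t)$ be the barycentric coordinates of $t$ relative to $z_{\pi1},\dots,z_{\pi(p+1)}$. By homogeneity, $q_\pi(z,t)$ is comparable to
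$$\prod_{j\le p+1}a_j^p\cdot E\Big[\Big|\sum_{j\le p+1}\lambda_j(t)a_jU_j\Big|^2\,\big|\det(a_jU_j-a_1U_1)_{j=2}^{p+1}\big|^{n-p-1}\Big].$$

For polynomials $f$ and $g$ of bounded degree in the $U_j$, the expectation $E|f|^2|g|^{n-p-1}$ is comparable to $E|f|^2\,E|g|^{n-p-1}$. This follows from compactness of unit spheres in finite-dimensional spaces. Hence $q_\pi$ is comparable to $\sum_ja_j^2\lambda_j(t)^2$ times a factor that depends only on $a$.

Sum over $\pi$, so that each point in turn receives the scale $a_{p+1}$. After dividing by a number that depends only on $a$, we have
$$c(1+|t|^2)\le\sum_\pi q_\pi(z,t)\le C(1+|t|^2).\tag{5.1}$$

(ii) *Continuity.* Let $z'$ be near $z$, and let $H$ be the affine map with $Hz'_{\pi j}=z_{\pi j}$ for $j\le p+1$. It differs from the identity by $O(|z-z'|)$. For $j>p+1$, the barycentric coordinates of $Hz'_{\pi j}$ and $z_{\pi j}$ differ by $O(|z-z'|)$. So for $L\in K_\pi(z)$,
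$$|LHz'_{\pi j}|\le a_j+C|z-z'|a_{p+1}\le(1+C|z-z'|)a_j .$$
Thus $L\mapsto LH$ maps $K_\pi(z)$ into $(1+C|z-z'|)K_\pi(z')$. A change of variables and homogeneity give
$$q_\pi(z,Ht)\le(1+C|z-z'|)\,q_\pi(z',t).$$
The same holds with $z$ and $z'$ exchanged. Together with (5.1), this shows that the normalized coefficients of $\sum_\pi q_\pi$ are locally Lipschitz, uniformly in $a$.

(iii) *Separation.* Write the normalized sum as $t'D_at-2t'N_a+C_a$. By the Arzelà–Ascoli theorem, the closed convex hull of the pairs $(D_a,N_a)$ is compact. Its members are locally Lipschitz, and by (5.1) their matrices are positive definite. Lemma 2.1 gives either $T=D^{-1}N$ almost everywhere or an improvement, which we then average over permutations. □

Kim's multivariate estimator starts from the generalized median $\tilde{\mathbf X}$ of Oja (1983). This minimizes over $\theta$ the total volume of the simplexes spanned by $\theta$ and $p$ observations. The outlyingness $Y_i$ of $x_i$ is the average volume of the simplexes spanned by $x_i$, $\tilde{\mathbf X}$ and $p-1$ other observations. The $[\alpha n]$ points with the largest $Y_i$ are removed and the others are averaged.

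For definiteness, we take $\tilde{\mathbf X}$ to be the centroid of the set of minimizers. Points tied at the trimming threshold share the remaining weight equally.

**COROLLARY 5.2.** (a) *Kim's estimator is uniformly improvable if $p\ge2$, $n\ge2p$ and $1\le[\alpha n]\le n/2$.*

(b) *If $p$ is even and $n\ge p+2$, every estimator that always averages a proper subset of the observations is uniformly improvable.*

PROOF. In both cases $T$ selects from finitely many weighted means $\sum w_ix_i$. Suppose it has a continuous version on samples in general position. Two different weighted means agree only on a subspace of codimension $p\ge2$, and finitely many such subspaces do not disconnect a connected open set. So $T$ uses a single weight vector, almost everywhere, on each connected component of the samples in general position. We show that this is impossible. The result then follows from Theorem 5.1.

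(a) The samples $x_i=(t_i,t_i^2,\dots,t_i^p)$ with $t_1<\dots<t_n$ lie in one component. Put $m=\max([\alpha n],p)$, so that $m\le n/2$. Let the first $n-m$ points tend to a point $x_0$ of the curve, while the last $m$ stay fixed and distinct from $x_0$. Oja's objective tends to
$$\Phi(\theta)=(n-m)\sum_{|I|=p-1}\mathrm{vol}(\theta,x_0,I)+\sum_{|I|=p}\mathrm{vol}(\theta,I),$$
where $I$ ranges over subsets of the last $m$ points. For $|I|=p$ we have
$$\mathrm{vol}(x_0,I)\le\mathrm{vol}(\theta,I)+\sum_{j\in I}\mathrm{vol}(\theta,x_0,I\setminus j).$$
Summing over $I$ gives
$$\Phi(\theta)-\Phi(x_0)\ge(n-2m+p-1)\sum_{|I|=p-1}\mathrm{vol}(\theta,x_0,I),$$
which is positive for $\theta\ne x_0$.

By convexity, $\tilde{\mathbf X}$ is near $x_0$ for all samples near the limiting one. Then $Y_i$ is near zero for the first $n-m$ points and bounded away from zero for the others. So the first $n-m$ points have weight $1/(n-[\alpha n])$ on an open part of the component. In the same way, the last $n-m$ points have this weight on another open part. A single weight vector would then have total $n/(n-[\alpha n])>1$.

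(b) Let $z_j=(\cos(2\pi jl/n),\sin(2\pi jl/n))_{l=1}^{p/2}$. These points are in general position, because a nonzero trigonometric polynomial of degree $p/2$ has at most $p$ zeros in a period. A rotation permutes them cyclically. By symmetry and equivariance, the weight vector on their component is invariant under cyclic shifts. All its entries therefore equal $1/n$, although one of them must vanish. □

## References

ANDREWS, D. F., BICKEL, P. J., HAMPEL, F. R., HUBER, P. J., ROGERS, W. H. and TUKEY, J. W. (1972). *Robust Estimates of Location: Survey and Advances.* Princeton Univ. Press.

BREWSTER, J. F. and ZIDEK, J. V. (1974). Improving on equivariant estimators. *Ann. Statist.* **2** 21–38.

BROWN, L. D. (1988). Admissibility in discrete and continuous invariant nonparametric estimation problems and in their multinomial analogs. *Ann. Statist.* **16** 1567–1593.

COMPTON, S. and VALIANT, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.

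FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

GUPTA, S., LEE, J. C. H. and PRICE, E. (2023). Finite-sample symmetric mean estimation with Fisher information rate. arXiv:2306.16573.

HODGES, J. L., JR. and LEHMANN, E. L. (1963). Estimates of location based on rank tests. *Ann. Math. Statist.* **34** 598–611.

HODGES, J. L., JR. and LEHMANN, E. L. (1967). On medians and quasi medians. *J. Amer. Statist. Assoc.* **62** 926–931.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

KIM, S.-J. (1992). The metrically trimmed mean as a robust estimator of location. *Ann. Statist.* **20** 1534–1547.

OJA, H. (1983). Descriptive statistics for multivariate distributions. *Statist. Probab. Lett.* **1** 327–332.

PITMAN, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. *Biometrika* **30** 391–421.

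ROUSSEEUW, P. J. (1984). Least median of squares regression. *J. Amer. Statist. Assoc.* **79** 871–880.

SACKS, J. (1963). Generalized Bayes solutions in estimation problems. *Ann. Math. Statist.* **34** 751–768.

STONE, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Ann. Statist.* **3** 267–284.

WANG, Q. and GAO, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
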